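\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Folk Theorem in Stationary Feedback Policies for Entropy-Regularized Linear-Quadratic Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback equilibria of Stackelberg differential games (SDGs) are described by coupled Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations, and entropy regularization has been proposed as a way to avoid the inefficient ones. This paper shows that, in linear-quadratic games with controlled diffusion and regime switching, these equations place almost no restriction on the costs. We assume stabilizability and two conditions that are generic once the state dimension exceeds the total number of controls. As the temperatures tend to zero, the costs of every stabilizing linear policy pair are approximated, for all initial states at once, by exact stationary feedback Stackelberg equilibria. With a common discount rate and a nondegenerate initial law, the same holds for every feasible cost pair, including the whole Pareto frontier. The players need neither patience nor memory. At each fixed temperature equilibria exist, and some are arbitrarily bad for both players. The proof applies convex integration to the second-order HJBI system, in a form that allows verification under degenerate noise.
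\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
\IEEEPARstart{S}{tackelberg} differential games model a leader and a follower who steer a common state. Their standard time-consistent solution is the feedback equilibrium \cite{BH,BCS}. At each state the players solve a static leader-follower game between their Hamiltonians, and this yields two coupled HJBI equations. In the linear-quadratic (LQ) case one usually looks for quadratic solutions. Even these are hard to obtain when the controls enter the diffusion. L\"u, Ma and Wang \cite{LMW} recently solved the finite-horizon Riccati system in the scalar case, and in a multidimensional case where the follower does not control the diffusion. For their closely related equilibrium notion, they leave open whether nonlinear equilibria exist \cite[Remark 3.3]{LMW}.

Hu, Li, Xu and Xu \cite{HLXX} brought the entropy-regularized reinforcement learning (ERRL) formulation of \cite{WZZ} to LQ-SDGs with regime switching. They derived the exploratory HJBI system and its Gaussian policies. They also exhibited a game with a good and a bad Riccati solution, and argued from numerical evidence that exploration leads away from the bad one. Their argument raises a prior question: which outcomes are equilibria of the regularized game?

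Existing theory suggests that there should be few. Folk theorems for repeated and stochastic games \cite{FM,Dutta} rely on patient players and on policies with memory. Without memory, a generic finite stochastic game has finitely many stationary equilibria \cite{HL}. Continua of nonlinear Markov equilibria, some with large welfare gains, are known in deterministic Nash games with a scalar state \cite{TM,DL}. Jaakkola and Wagener \cite{JW} describe all symmetric equilibria of such a model, allowing discontinuous policies. These are the closest precedents, and their methods use the ordinary differential equation available in one dimension.

\subsection{Main contributions of this paper}
We work in the model of \cite{HLXX} and obtain the following results.
\begin{itemize}
\item A folk theorem holds in exact stationary feedback equilibria, at any given discount rates (Theorem \ref{main} and Corollary \ref{folk}).
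\item Equilibria exist at every temperature, with no assumption on the coupled Riccati equations. No temperature removes the bad ones (Corollary \ref{fixed}).
\item Both facts follow from an $h$-principle. The HJBI equations can be replaced by an open feasibility condition, and functions that satisfy it are $C^1$ limits of equilibrium values (Theorems \ref{alg} and \ref{ci}).
\end{itemize}

The iteration follows Gromov's convex integration \cite{Gromov}, in the form developed by M\"uller and \v Sver\'ak \cite{MS} and M\"uller and Sychev \cite{MSy}. The use of quadratic variation to provide incentives is familiar from contract theory \cite{CPT}. The verification adapts ideas of Krylov \cite{Krylov} and of quasi-sure analysis \cite{DHP}. The two new steps are the analysis of the regularized Stackelberg Hamiltonian in Theorem \ref{alg}, and a scheme that converges along every controlled process, even one whose law is singular.

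Section \ref{s2} states the problem and Section \ref{s3} the results. Section \ref{s4} describes the construction, and Section \ref{s5} gives an example. The longer proofs are in the appendices.

\section*{Notations}
We write $\nabla^2$ for the Hessian and $\B_R$ for the closed ball of radius $R$. A joint action is $a=(u,v)\in\R^p\times\R^p$, and $\hat a=(a,1)$. A polynomial $h$ of degree at most two in $a$ is identified with the symmetric matrix for which $h(a)=\hat a^\top h\hat a$. A \emph{pair} $f=(f_1,f_2)$ consists of two such polynomials. Their quadratic parts are $F_1,F_2$, with bilinear forms $F_k(\cdot,\cdot)$.

\section{Formulation and problem}\label{s2}
\subsection{Exploratory two-player LQ-SDGs}
Let $\alpha$ be a Markov chain on a finite set $\mathcal M$ with generator $(q_{ij})$, and let $W$ be a scalar Brownian motion. Before randomization, the state $X\in\R^n$ satisfies
\[
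dX=(AX+Ba)\,dt+(CX+Da)\,dW,\qquad B=[B_1,B_2],\quad D=[D_1,D_2].
\]
The leader chooses $u$ and the follower chooses $v$. Their running costs are
\[
r_1=x^\top Q_1x+(u+\theta_1v)^\top R_1(u+\theta_1v),\qquad
r_2=x^\top Q_2x+(v+\theta_2u)^\top R_2(v+\theta_2u).
\]
All coefficients depend on the regime, with $Q_k,R_k>0$ and $\theta_k\in(0,1)$. The discount rates are $\rho_1,\rho_2>0$ and the temperatures are $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$. Put $\Xi(x,i)=[D(i),C(i)x]$, and regard the generator as a polynomial in $a$:
\[
\cL\phi(x,i)(a)=\nabla\phi^\top(Ax+Ba)+\tfrac12\hat a^\top\Xi^\top\nabla^2\phi\,\Xi\hat a+\sum_jq_{ij}\phi(x,j).
\]

\begin{definition}
A \emph{play} consists of an adapted process $(X,\alpha)$, with $X$ continuous, and progressively measurable densities $\boldsymbol\pi_t,\boldsymbol\gamma_t$ on $\R^p$. With $M_t=\iint\hat a\hat a^\top\boldsymbol\pi_t(u)\boldsymbol\gamma_t(v)\,du\,dv$, we require that $\E\int_0^T\tr M_t\,dt<\infty$ for all $T$, and that
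\begin{equation}\label{mp}
\phi(X_t,\alpha_t)-\int_0^t\tr\big(M_s\,\cL\phi(X_s,\alpha_s)\big)\,ds
\end{equation}
be a local martingale for all smooth $\phi$.
\end{definition}

This is the weak form of the exploratory dynamics of \cite{HLXX}. Note that $M_t>0$. The costs are $J_k=\E\int_0^\infty e^{-\rho_kt}\tilde r_k\,dt$, where
\[
\tilde r_1=\tr(Mr_1)+\lambda_1\int\boldsymbol\pi\ln\boldsymbol\pi,\qquad
\tilde r_2=\tr(Mr_2)+\lambda_2\int\boldsymbol\gamma\ln\boldsymbol\gamma .
\]
Entropy grows at most logarithmically in the covariance, and $\theta_1\theta_2<1$. Hence there are $c,c'>0$ with
\begin{equation}\label{coer}
\tilde r_k\ge c|x|^2-c',\qquad \tilde r_1+\tilde r_2\ge c\tr M-c'.
\end{equation}

\subsection{Feedback Stackelberg equilibria}
A pair $f$ defines a \emph{stage game}. The leader announces a density $\boldsymbol\pi$, the follower answers with $\boldsymbol\gamma$, and player $k$ pays the mean of $f_k$ plus his or her own entropy term.

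Let $G_1,G_2'$ be the $u$-blocks of $F_1,F_2$, and let $G_1',G_2$ be their $v$-blocks. If $G_2>0$, put $v^f(u)=\arg\min_vf_2(u,v)$ and call its graph the \emph{reply plane}. We call $f$ \emph{regular} if $G_1,G_2>0$ and $f_1$ is strictly convex on the reply plane. Its minimizer there is denoted by $a^f=(u^f,v^f(u^f))$. By the Gibbs variational principle, the stage game then has the unique solution
\begin{equation}\label{pol}
\boldsymbol\gamma^f(\boldsymbol\pi)=\mathcal N\Big(v^f\big(\textstyle\int u\boldsymbol\pi\big),\tfrac{\lambda_2}2G_2^{-1}\Big),\qquad
\boldsymbol\pi^f=\mathcal N\big(u^f,\tfrac{\lambda_1}2G_1^{-1}\big),
\end{equation}
with costs
\begin{equation}\label{H}
H_k^\lambda(f)=f_k(a^f)+\frac{\lambda_k}2\ln\det\frac{G_k}{\pi\lambda_k}+\frac{\lambda_{3-k}}2\tr\big(G_k'G_{3-k}^{-1}\big).
\end{equation}
Set $H^0(f)=f(a^f)$ and $\cK^\lambda=\{f\text{ regular}:H^\lambda(f)=0\}$. For $V=(V_1,V_2)$ define the pair $f[V](x,i)$ by
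\[
f_k[V]=r_k+\cL V_k-\rho_kV_k .
\]
The coupled HJBI equations of \cite[Section III]{HLXX} read
\begin{equation}\label{hjbi}
f[V](x,i)\in\cK^\lambda .
\end{equation}

\begin{definition}\label{eq}
A \emph{stationary feedback Stackelberg equilibrium} consists of a $C^1$ function $V$, locally $C^{1,1}$ outside a hyperplane in each regime, and a Borel map $f^*:\R^n\times\mathcal M\to\cK^\lambda$ equal to $f[V]$ almost everywhere. The policies \eqref{pol} of $f^*(X_t,\alpha_t)$ must have the following properties from every initial point $(x,i)$.
\begin{enumerate}
\item[(i)] There is a play in which both players follow them, and every such play has $J_k=V_k(x,i)$.
\item[(ii)] Every play with $\boldsymbol\gamma_t=\boldsymbol\gamma^{f^*}(\boldsymbol\pi_t)$ has $J_1\ge V_1(x,i)$.
\item[(iii)] Every play with $\boldsymbol\pi_t=\boldsymbol\pi^{f^*}$ has $J_2\ge V_2(x,i)$.
\end{enumerate}
\end{definition}

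This is the notion of \cite{BH,BCS}, with measurable policies in place of Lipschitz ones. Deviations may depend on the whole history. The follower minimizes his Hamiltonian after every announcement of the leader, so he makes no empty threats. Neither player commits to future behavior.

\begin{problem}
Which costs can be approached by such equilibria, and does exploration exclude the inefficient ones?
\end{problem}

\section{Equilibrium costs of ERRL LQ-SDGs}\label{s3}
\begin{assumption}\label{a1}
In each regime, $D$ has rank $2p$ and its range is not invariant under $C$.
\end{assumption}

Call a joint feedback $a=K(i)x$ \emph{stabilizing} if $\E\int_0^\infty e^{-\min(\rho_1,\rho_2)t}|X_t|^2dt<\infty$ from every initial point. Such feedbacks form an open set, on which the discounted Lyapunov equations are uniquely solvable \cite{DMS}. A \emph{benchmark} is a policy $a\sim\mathcal N(K(i)x,S(i))$ with $K$ stabilizing and $S(i)\ge0$. Its costs without entropy have the form
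\[
x^\top P_k(i)x+c_k(i),
\]
where $P_k(i)>0$ is a rational function of $K$. The associated pairs have quadratic parts
\begin{equation}\label{F}
F_k(a)=r_k(0,i,a)+a^\top D(i)^\top P_k(i)D(i)a .
\end{equation}

\begin{assumption}\label{a2}
For each regime there is a stabilizing $K$ for which the two forms \eqref{F} are not proportional.
\end{assumption}

\begin{remark}
Assumption \ref{a1} holds for almost all $(C,D)$ when $n\ge2p+1$. Assumption \ref{a2} excludes identical interests, like the non-equivalent utilities condition of \cite{ADS}. If one stabilizing $K$ exists, it holds for all $Q_1$ outside finitely many proper affine subspaces. Indeed, $Q_1\mapsto P_1$ is an affine bijection and $P\mapsto D^\top PD$ is onto.
\end{remark}

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold. For every benchmark and every $\varepsilon>0$ there is $\lambda_0>0$ with the following property. If $\omega\ge1$ and $\lambda_1,\lambda_2\le\lambda_0\omega$, then the game has a stationary feedback Stackelberg equilibrium such that
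\[
\big|V_k(x,i)-x^\top P_k(i)x-\omega^2c_k(i)\big|\le\varepsilon(\omega^2+|x|^2)\qquad\text{for all }x,i,k .
\]
\end{theorem}

The choice $\omega=1$ covers low temperatures and gives the folk theorem, whose proof is in Appendix \ref{appC}.

\begin{corollary}\label{folk}
Suppose in addition that $\rho_1=\rho_2$. Fix a square-integrable initial law with $\E[X_0X_0^\top1_{\alpha_0=i}]>0$ for all $i$. Let $(j_1,j_2)$ be the finite costs, without entropy, of any play. The play may use memory, and its actions may also be correlated or deterministic. Then there are equilibria $V^\lambda$ with $\E V_k^\lambda(X_0,\alpha_0)\to j_k$ as $\lambda\to0$.
\end{corollary}

\begin{corollary}\label{fixed}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix any temperatures.
\begin{enumerate}
\item[(i)] For every stabilizing $K$ and $\varepsilon>0$, some equilibrium has $|V_k-x^\top P_kx|\le\varepsilon|x|^2+O(1)$.
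\item[(ii)] For every $N$, some equilibrium has $V_1,V_2\ge N$ everywhere.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take $\omega$ large in Theorem \ref{main}. For (ii) use $S=I$, so that $c_k>0$, and take $\varepsilon$ smaller than all $c_k(i)$ and all eigenvalues of the $P_k(i)$.
\end{IEEEproof}

\begin{remark}
The policies are Gaussian and are given by the formulas of \cite{HLXX}, but their means and covariances are only measurable in $x$. We make no claim about $C^2$ solutions of \eqref{hjbi}, or about which equilibrium a given algorithm finds. The condition $n\ge2p+1$ leaves out the numerical examples of \cite{HLXX}.
\end{remark}

\section{Construction of equilibrium policies}\label{s4}
\subsection{Relaxation of the HJBI equations}
The Hessian of $V_k$ acts as a charge on the quadratic variation that the actions produce. A fine ripple in $V$ changes this charge by a large amount and hardly changes $V$ or $\nabla V$. Where $\Xi$ has full column rank, a ripple can move $f[V]$ in any direction
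\[
(s,t)\ell^2=(s\ell^2,t\ell^2),\qquad s,t\in\R,\quad \ell\text{ affine in }a .
\]
We call such a pair a \emph{wave}. The aim is to split $f[V]$ repeatedly along waves until every piece lies in $\cK^\lambda$.

Consider a segment whose direction is a nonzero wave. Some of its ends, possibly none, are declared \emph{terminal}, and these must lie in $\cK^\lambda$. For an interior point $f$, write the ends as $Z_\pm=f+\vartheta_\pm(s,t)\ell^2$. The segment is \emph{transversal} if
\[
(s,t,\ell,\vartheta_-,\vartheta_+)\longmapsto\big(H^\lambda(Z)\big)_{Z\text{ terminal}}
\]
is a submersion at these parameters. Changing $f$ only multiplies the two blocks of the image of the differential by nonzero scalars, so the property does not depend on $f$. By the implicit function theorem, each pair near $f$ lies on a nearby transversal segment.

Exhaust the regular pairs by increasing open sets that are relatively compact among regular pairs. Let $\cK_N$ be their intersections with $\cK^\lambda$. Put $\cU_{N,0}=\emptyset$. Let $\cU_{N,d+1}$ consist of the interior points of transversal segments whose terminal ends lie in $\cK_N$ and whose other ends lie in $\cU_{N,d}$. These sets are open and bounded, and they increase with $N$ and $d$. Set
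\[
\cU_N=\cU_{N,N},\qquad\cU^\lambda=\bigcup_N\cU_N .
\]
The set $\cU^\lambda$ does not depend on the exhaustion. A pair is \emph{good} if one neighborhood of it lies in $\cU^\lambda$ for all sufficiently small $\lambda_1,\lambda_2$.

\begin{theorem}\label{alg}
Suppose that $F_1,F_2>0$, and that no $\nu\in\R^2\setminus\{0\}$ satisfies $\nu\cdot f\ge0$ on $\R^{2p}$. Then $f$ is good.
\end{theorem}

The second hypothesis says that $0$ is interior to the convex hull of the stage costs. It concerns feasibility only and makes no reference to incentives.

\begin{theorem}\label{ci}
Let Assumption \ref{a1} hold and fix $\lambda$. Let $\bar V$ be smooth, with $c|x|^2-c'\le\bar V_k\le c'(1+|x|^2)$ for some $c,c'>0$. Suppose that $f[\bar V](x,i)\in\cU^\lambda$ for all $(x,i)$. Then for every $\eta>0$ there is a stationary feedback Stackelberg equilibrium with $\|V-\bar V\|_{C^1}\le\eta$.
\end{theorem}

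These two theorems are proved in Appendices \ref{appA} and \ref{appB}.

\subsection{Proof of Theorem \ref{main}}
Since $P_k$ is rational in $K$, a small change of $K$ makes the forms \eqref{F} non-proportional in all regimes at once. For $\delta>0$, define $\bar V_k=x^\top P_k^\delta(i)x+\omega^2c_k^\delta(i)$ by requiring that $f[\bar V](x,i)$ have mean zero under
\[
a\sim\mathcal N\big(K(i)x,\ \omega^2S(i)+\delta(\omega^2+|x|^2)I\big).
\]
This is a linear system for $(P^\delta,c^\delta)$ that does not involve $\omega$. At $\delta=0$ it is the invertible Lyapunov system of the benchmark. Choose the change of $K$, and then $\delta$, so small that $P^\delta_k>0$, the forms remain non-proportional, and $\bar V$ satisfies the required estimate with $\varepsilon/2$.

Write $f^{x,\omega,i}=f[\bar V](x,i)$, a pair of quadratic forms in $(a,x,\omega)$. Whenever $(x,\omega)\ne0$, it satisfies the hypotheses of Theorem \ref{alg}. First, $F_k>0$ because $D$ is injective. Second, a nonnegative $\nu\cdot f$ with mean zero under a nondegenerate Gaussian vanishes identically, which would make $F_1,F_2$ proportional. By compactness, one neighborhood of
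\[
\mathcal Z=\{f^{x,\omega,i}:|x|^2+\omega^2=1,\ i\in\mathcal M\}
\]
lies in $\cU^{\lambda'}$ for all small $\lambda'$.

For $R>0$ put $f^R(a)=R^{-2}f(Ra)$. Formula \eqref{H} gives
\[
H^\lambda(f)=R^2H^{\lambda/R^2}\big(f^R-p\lambda R^{-2}\ln R\big).
\]
The affine map $f\mapsto f^R-p\lambda R^{-2}\ln R$ preserves wave directions, so it carries $\cU^\lambda$ onto $\cU^{\lambda/R^2}$. Take $f=f^{x,\omega,i}$ and $R^2=\omega^2+|x|^2$. Then $f^R\in\mathcal Z$, and both $\lambda_k/R^2$ and $\lambda_kR^{-2}\ln R$ are at most $\lambda_0$. For small $\lambda_0$ it follows that $f[\bar V]\in\cU^\lambda$ everywhere. Apply Theorem \ref{ci} with $\eta=\varepsilon/2$. \hfill$\blacksquare$

\section{An illustrative case study}\label{s5}
Take one regime, $n=3$, $p=1$, and
\[
dX_1=u\,dW,\qquad dX_2=v\,dW,\qquad dX_3=(u+v)\,dt+X_1\,dW .
\]
Let $\rho_k=1$, $R_k=4$, $\theta_k=\frac12$, $Q_1=\diag(1,2,\frac{13}{10})$ and $Q_2=\diag(1,2,\frac{383}{300})$. For $V_1=V_2=\phi:=2x_1^2+2x_2^2+x_3^2$ we find
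\[
f_1=6u^2+4uv+3v^2+2x_3(u+v)+\tfrac3{10}x_3^2,\qquad
f_2=3u^2+4uv+6v^2+2x_3(u+v)+\tfrac{83}{300}x_3^2 .
\]
The stage solution is $a^f=-(\frac1{10},\frac2{15})x_3$, and both polynomials vanish there. At every temperature, therefore, $\phi$ gives a Riccati equilibrium after adding constants that tend to zero with $\lambda$. Both assumptions hold.

The feedback $u=v=-\frac2{13}x_3$ gives $f_1=-\frac1{130}x_3^2$ and $f_2=-\frac{121}{3900}x_3^2$. By It\^o's formula it is stabilizing, and it costs both players less than $\phi(x)$ when $x_3\ne0$. From any such state, Theorem \ref{main} provides low-temperature equilibria that both players strictly prefer to the Riccati equilibrium. By Corollary \ref{fixed}, the same game also has arbitrarily costly equilibria.

\section{Conclusion}
In generic stabilizable exploratory LQ-SDGs with $n\ge2p+1$, stationary feedback equilibria range from nearly efficient to arbitrarily bad. Entropy regularization does not select among them. Selection must come from a further restriction, such as the quadratic critics used in \cite{HLXX}. The case $n\le2p$ and the classification of smooth equilibria are not settled here.

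\appendices
\section{Proof of Theorem \ref{alg}}\label{appA}
We use the following form of the implicit function theorem. If maps converge in $C^1$ near a zero at which the limit is a submersion, then they eventually have nearby zeros at which they are submersions.

The good pairs form an open set that is invariant under translations of $a$. This set is also \emph{wave-convex}: if two good pairs differ by a wave, the segment between them consists of good pairs. The first lemma allows us to assume generic position.

\begin{lemma}\label{box}
Let $\mathcal G$ be an open subset of a finite-dimensional affine space, convex along each vector of some basis. If $\mathcal G$ is dense in an open set $O$, then $O\subset\mathcal G$.
\end{lemma}
\begin{IEEEproof}
Take a small box centered at a point of $O$, with edges along the basis. A finite intersection of dense open sets is dense, so an arbitrarily small translation puts all vertices in $\mathcal G$. The translated box lies in $\mathcal G$ and still contains the point.
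\end{IEEEproof}

\subsection{Ends at which the follower randomizes}
Let $F_1>0$ and $G_2>0$. Fix $g\in\R^p\setminus\{0\}$, and identify vectors $v$ with $(0,v)$. Put
\[
e=F_2(g),\qquad w(a)=F_2\big(g,v-v^f(u)\big)/e,\qquad E=\{(u,v^f(u)+\vartheta g):u\in\R^p,\ \vartheta\in\R\}.
\]
Let $\check f_k(u)=\min_\vartheta f_k(u,v^f(u)+\vartheta g)$. In particular $\check f_2(u)=\min_vf_2(u,v)$.

Let $\ell=w+z(u)$ with $z$ affine, and add $te\ell^2$ to $f_2$, where $t>-1$ and $t\ne0$. The follower then minimizes $w^2+t(w+z)^2$. His new reply plane and his cost on it are
\begin{equation}\label{reply}
E\cap\{w+t\ell=0\},\qquad f_2+ew^2/t=\check f_2(u)+e(1+1/t)w^2 .
\end{equation}
Call $u^\circ$ a \emph{mixing point} if $\check f_1(u^\circ)<0=\check f_2(u^\circ)$ and both gradients $\nabla\check f_k(u^\circ)$ are nonzero.

\begin{lemma}\label{mix}
Let $u^\circ$ be a mixing point, $z(u)=c\,\nabla\check f_1(u^\circ)\cdot(u-u^\circ)$ with $c\ne0$, and $\ell=w+z$. Then $f$ is good in each of the following cases.
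\begin{enumerate}
\item[(a)] The pair $f+(0,N\ell^2)$ is good for some $N>0$.
\item[(b)] The minimizer $b$ of $f_1$ on $E\cap\{\ell=0\}$ satisfies $w(b)=-1$, $f_1(b)=0$, $f_2(b)<0$ and $\nabla f_1(b)\cdot g\ne0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Treat $f,u^\circ,c$ and $\kappa>0$ as variables. Put $t=-1+\lambda_2\kappa$ and $Z_-=f+(0,te\ell^2)$, which is a regular pair. The plane \eqref{reply} extends smoothly to $t=-1$, where it becomes $E\cap\{z=0\}$. On that plane $f_1$ is minimal above $u^\circ$. The follower's covariance is
\[
\frac{\lambda_2}2\Big(G_2^{-1}-\frac t{1+t}\frac{gg^\top}e\Big)\longrightarrow\frac{gg^\top}{2e\kappa}.
\]
The other temperature terms of \eqref{H} tend to zero together with their derivatives. Thus, locally in $C^1$ as $\lambda\to0$,
\begin{equation}\label{lim}
H^\lambda(Z_-)\longrightarrow\Big(\check f_1(u^\circ)+\frac{F_1(g)}{2e\kappa},\ \check f_2(u^\circ)\Big).
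\end{equation}
At the mixing point this limit vanishes for one $\kappa>0$, and it is a submersion in $(\kappa,u^\circ)$. For every pair near $f$ and every small $\lambda$, we therefore obtain a transversal terminal end in a direction near $-(0,\ell^2)$. In case (a) the opposite direction leads into $\cU^\lambda$, which proves (a).

For (b), replace $z$ by $c'z$. This does not affect \eqref{lim}. As second end take $Z_+=f+(0,t'e(w+c'z)^2)$ with $t'>0$, and put $k=c't'/(1+t')$. Its reply plane is $E\cap\{w=-kz\}$, so the leader's optimum $b_k$ depends only on $k$, and $b_1=b$. By \eqref{reply},
\[
H^0(Z_+)=\big(f_1(b_k),\ f_2(b_k)+ew(b_k)^2/t'\big).
\]
This vanishes at $k=1$, $t'=-e/f_2(b)$. There the Jacobian in $(k,t')$ is triangular, with nonzero diagonal entries $-\nabla f_1(b)\cdot g$ and $-e/t'^2$. The limit \eqref{lim} does not depend on $(k,t')$, so the two maps together form a submersion. Hence, for small $\lambda$, every pair near $f$ lies on a transversal segment with two terminal ends.
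\end{IEEEproof}

\subsection{Tangent pairs}
A \emph{tangent pair} has the form
\[
f_1=2\beta L+F_1,\qquad f_2=-2L+F_2,
\]
where $F_1,F_2>0$, $\beta\ne0$, and $L$ is a linear form with $L(0,\cdot)\ne0$. A pair $f'$ is \emph{split} if $f'(0)=0$ and $\nabla f_1'(0),\nabla f'_2(0)$ are independent. A tangent pair is \emph{ready} if all split pairs near it are good. We shall show that every tangent pair is ready.

For fixed $(L,\beta)$, the ready pairs form an open set that is convex along waves with linear $\ell$. So Lemma \ref{box} applies to them. Moreover, $f$ is ready as soon as good pairs are dense among the split pairs near $f$. Indeed, any pair close to a split pair has a zero close to $0$, and is therefore a translate of a nearby split pair. Good pairs are then dense in a full neighborhood of each split pair near $f$, and Lemma \ref{box} applies.

For a tangent pair we take $g=v^f(0)\ne0$. Then $E$ is a linear space and $e=L(g)$. Put
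\[
y=L/e,\qquad\zeta=F_2(g,\cdot)/e-y .
\]
The form $\zeta$ depends only on $u$, and $w=y+\zeta-1$. For $\xi\in\R^p$, let $\iota\xi$ be the point of $E\cap\ker L$ with $u$-component $\xi$. Define
\[
\Phi(\xi)=F_1(g+\iota\xi)+2\beta e\,\zeta(\xi).
\]

For $f'$ near $f$ and $b=(u_b,v_b)$ near $0$, put $g_b=v^{f'}(u_b)-v_b$, with associated $e_b,w_b,E_b$. There is a unique $\ell_b=w_b+z_b(u)$ such that
\begin{equation}\label{lb}
\ell_b(a)=\frac{\nabla f_1'(b)\cdot(a-b)}{\nabla f_1'(b)\cdot g_b}\qquad\text{for }a\in E_b .
\end{equation}
It depends smoothly on $(f',b)$. At $(f,0)$ we have $\ell_b=y$ and $z_b=1-\zeta$. Also $w_b(b)=-1$, and $b$ minimizes $f'_1$ on $E_b\cap\{\ell_b=0\}$.

\begin{lemma}\label{stiff}
Let $\xi_*$ minimize $\Phi$, and put $\epsilon_*=F_2(\iota\xi_*)/e$ and $s_*=-2\beta e\epsilon_*-\Phi(\xi_*)$. Suppose that $\epsilon_*<1$, that $s_*<0$, and that $F_1+s_*y^2$ is positive definite on $\{v=0\}$. Then $f$ is ready.
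\end{lemma}
\begin{IEEEproof}
The hypotheses are open. As $F_1$ varies, $\xi_*$ covers an open set. By Lemma \ref{box} we may therefore assume $\epsilon_*+\zeta(\xi_*)\ne0$, which implies $\xi_*\ne0$ and $\epsilon_*>0$.

By \eqref{reply}, the pair $f+(s,(\epsilon-1)e)y^2$ has reply plane $E\cap\{\epsilon y+\zeta=1\}$. Multiply its linear terms by $1=\epsilon y+\zeta$. At a point $y(g+\iota\xi)$ of the plane, its two costs become
\[
y^2\big[s+2\beta e\epsilon+\Phi(\xi)\big],\qquad y^2\big[F_2(\iota\xi)-e\epsilon\big].
\]
At points of the plane with $y=0$, the leader's cost is positive. Consider the curve $s=-2\beta e\epsilon-\Phi(\xi_*)$ near $\epsilon_*$. Along it the leader's cost is nonnegative on the plane, and vanishes only at $\xi=\xi_*$, $y=1/(\epsilon+\zeta(\xi_*))$. So the pair is regular, and $H^0=(0,ey^2(\epsilon_*-\epsilon))$. Since also $\partial_sH_1^0=y^2>0$, the map $(s,\epsilon)\mapsto H^0$ has a nondegenerate zero at $(s_*,\epsilon_*)$.

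Let $f'$ be a split pair near $f$. Put
\[
Y=(s,(\epsilon-1)e_b)\ell_b^2,\qquad Z_-=f'+Y,\qquad Z_+=f'-\Theta Y .
\]
For $b=0$, the map $H^0(Z_-)$ still has a nondegenerate zero near $(s_*,\epsilon_*)$. Both coefficients of $-Y$ are positive, so $Z_+$ is regular. By \eqref{reply}, as $\Theta\to\infty$ its reply plane tends smoothly to $E_b\cap\{\ell_b=0\}$, and both added costs are $O(1/\Theta)$ multiples of $w_b^2$. Hence $H^0(Z_+)\to f'(b)$ in $C^1$.

Because $f'$ is split, $b\mapsto f'(b)$ is a submersion at $0$. For a large fixed $\Theta$, the map $(s,\epsilon,b)\mapsto(H^0(Z_-),H^0(Z_+))$ thus has a zero at which it is a submersion. This persists for pairs near $f'$ and for small $\lambda$, so $f'$ is good.
\end{IEEEproof}

\begin{lemma}\label{cut}
A tangent pair with $\min\Phi<0$ is ready.
\end{lemma}
\begin{IEEEproof}
Fix $\xi^\circ$ with $\Phi(\xi^\circ)<0$. Among tangent pairs with the same $(L,\beta)$, take a small neighborhood $O$ of the given pair on which this inequality persists. Choose a basis $\mu_1,\dots,\mu_p$ of linear forms in $u$ with $\mu_j(\xi^\circ)=0$ for $j<p$. Define the open sets
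\[
\mathcal S_j=O+\Big\{\sum_{l\le j}(N_l,N_l')\mu_l^2:\ N_l\ge N_0,\ 0\le N_l'\le N_l^2/N_0\Big\},\qquad\mathcal S_0=O .
\]
These additions leave $g,e,E,\iota,\zeta$ unchanged, and add $\sum N_l\mu_l^2$ to $\Phi$.

On $\mathcal S_p$ the minimizer $\xi_*$ is bounded, since $\Phi(\xi_*)\le\Phi(0)$. The first-order condition then gives $N_l\mu_l(\xi_*)=O(1)$. Hence $\epsilon_*=O(1/N_0)$ and $s_*=-F_1(g)+O(1/N_0)$, while $G_1\ge cN_0I$ for some $c>0$. For large $N_0$, Lemma \ref{stiff} shows that all of $\mathcal S_p$ is ready. It remains to pass from $\mathcal S_j$ to $\mathcal S_{j-1}$.

Let $f\in\mathcal S_{j-1}$ and $\mu=\mu_j$. We still have $\Phi(\xi^\circ)<0$, so $\zeta(\xi^\circ)\neq0$. Thus $f_1$ is negative at the point $(g+\iota\xi^\circ)/\zeta(\xi^\circ)$ of $\mathcal P=E\cap\{\zeta=1\}$. Fix $\sigma>0$ with $F_1-\sigma\mu^2>0$, and let $(u^\circ,v^\circ)$ minimize $f_1-\sigma\mu^2$ on $\mathcal P$. The minimum is negative.

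By Lemma \ref{box} we may assume that $\mu(u^\circ)$ and the Lagrange multiplier of the constraint $\zeta=1$ are both nonzero. Indeed, they are rational functions of $F=F_1-\sigma\mu^2$, and they do not vanish identically. To see this, pick $a\in\mathcal P$ with $\mu(a)\ne0$ and $\beta L(a)<0$, and take $F>0$ with $F(a,\cdot)=\zeta-\beta L$.

The point $\iota u^\circ$ has $w=0$, so $\check f_2(u^\circ)=F_2(\iota u^\circ)>0$. Put $\tau=\check f_2(u^\circ)/\mu(u^\circ)^2$, and fix $N>0$ with $f+N(\sigma,\tau)\mu^2\in\mathcal S_j$.

Let $f'$ be a split pair near $f$. Apply \eqref{lb} to $(f_1^-,f_2')$, where $f_1^-=f_1'-\sigma\mu^2$. Let $u^\circ_b$ minimize $\check f_1^-$ on $\{z_b=0\}$, and put
\[
\tau_b=\check f_2'(u_b^\circ)/\mu(u_b^\circ)^2,\qquad f_2^-=f_2'-\tau_b\mu^2 .
\]
Then $(u_b^\circ,\tau_b)$ is near $(u^\circ,\tau)$. Passing to $f_2^-$ does not change the follower's reply. So $u_b^\circ$ is a mixing point of $f^-$, provided that $\nabla\check f_2^-(u_b^\circ)\ne0$. Since $\check f_2^-$ is quadratic and vanishes at $u_b^\circ$,
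\[
-u_b^\circ\cdot\nabla\check f_2^-(u_b^\circ)=2\check f_2'(0)+u_b^\circ\cdot\nabla\check f_2'(0).
\]
Adding a small linear function of $u$ to $f_2'$ makes the right side nonzero at $b=0$, and hence for small $b$. This is allowed, because a dense set of split pairs suffices.

As $f'$ is split, there are arbitrarily small $b$ with $f_1^-(b)=0>f_2'(b)\ge f_2^-(b)$. For such $b$, Lemma \ref{mix}(b) shows that $f^-=f'-(\sigma,\tau_b)\mu^2$ is good. The pair $f'+N(\sigma,\tau_b)\mu^2$ is split and close to a ready pair, so it is good too. By wave-convexity, $f'$ is good.
\end{IEEEproof}

\begin{lemma}\label{long}
A tangent pair with $\check f_1(u)<0<\check f_2(u)$ for some $u$ is ready.
\end{lemma}
\begin{IEEEproof}
Both $\check f_k$ are convex and negative at $0$. So some $u^\circ\ne0$ between $0$ and $u$ has $\check f_1(u^\circ)<0=\check f_2(u^\circ)$ and $\nabla\check f_2(u^\circ)\ne0$. By Lemma \ref{box} we may add a small multiple of $|u|^2$ to $f_1$ and assume $u^\circ\cdot\nabla\check f_1(u^\circ)\ne0$. Then $u^\circ$ is a mixing point. In Lemma \ref{mix} normalize $z$ by $z(0)=1$, so that $\ell$ is linear.

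The tangent pair $f+(0,Ne\ell^2)$ has the same $E$, with $g/(1+N)$ and $\zeta_N=\zeta+N(\ell-y)$ in place of $g$ and $\zeta$. It satisfies the hypothesis of Lemma \ref{cut} exactly when $F_1+2\beta L\zeta_N$ is negative somewhere on $E$.

At $a^\circ=(u^\circ,v^f(u^\circ))$ we have $\ell=0$ and $f_2=0$, so $2L(a^\circ)=F_2(a^\circ)>0$. Hence $\ell-y$ is a nonzero constant on the line $a^\circ+\R g$, along which $L$ takes both signs. So $\beta L(\ell-y)<0$ somewhere on $E$, and $f+(0,Ne\ell^2)$ is ready for large $N$.

A split pair $f'$ near $f$, with $g'=v^{f'}(0)$, has a mixing point near $u^\circ$ and a corresponding linear $\ell'$ near $\ell$. The pair $f'+(0,Ne\ell'^2)$ is split and close to a ready pair, hence good. Lemma \ref{mix}(a) shows that $f'$ is good.
\end{IEEEproof}

\begin{lemma}\label{all}
Every tangent pair is ready.
\end{lemma}
\begin{IEEEproof}
Let $E'=\{a\in E:F_1(g,a)=0\}$. By Lemma \ref{box} we may assume that $L\ne0$ on $E'$ and that no nonzero $(u,0)$ is $F_1$-orthogonal to $E'$. Indeed, each failure is an algebraic condition on $F_1$. Neither occurs if $F_1$ makes $\{u=0\}$ orthogonal to a complement of $g$ in $E$ that is not contained in $\ker L$.

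Choose an $F_1$-orthonormal basis $d_1,\dots,d_p$ of $E'$ with all $L(d_j)\ne0$, and put $\ell_j=F_1(d_j,\cdot)$. Consider the box of tangent pairs
\[
\Big(f_1+\sum_j(n_j-1)\ell_j^2,\ f_2\Big),\qquad n_j\in[1/N,N].
\]
It contains $f$, so it suffices to show that its vertices are ready for large $N$.

At the vertex where all $n_j=N$, both $\Phi$ and $G_1$ gain $N-1$ times a positive definite form. Thus $\xi_*\to0$, $\epsilon_*\to0$ and $s_*\to-F_1(g)$, and Lemma \ref{stiff} applies.

Every other vertex has some $n_j=1/N$. The $u$-component of $d_j$ is nonzero. Fix $\vartheta$ with $\beta\vartheta L(d_j)<0$, so large in modulus that $\check f_2>0$ at the $u$-component of $\vartheta d_j$. The leader's polynomial at $\vartheta d_j$ equals $2\beta\vartheta L(d_j)+\vartheta^2/N$, which is negative for large $N$. So Lemma \ref{long} applies.
\end{IEEEproof}

\subsection{Completion of the proof}
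The hypotheses of Theorem \ref{alg} are open. By Lemma \ref{box} we may assume that, in suitable affine coordinates $\eta\in\R^{2p}$,
\[
f_1=\sum_j\kappa_j(\eta_j-b_j)^2+c_1,\qquad f_2=|\eta|^2+c_2,
\]
with distinct $\kappa_j>0$ and all $b_j\ne0$. The set $\mathcal C=\{c\in\R^2:f-c\text{ is good}\}$ is open. It is convex because constants are waves. We must show that $0\in\mathcal C$.

The critical point $a_\beta$ of $f_1+\beta f_2$ has coordinates $\kappa_jb_j/(\kappa_j+\beta)$, which are linearly independent functions of $\beta$. So $\partial_vf_2(a_\beta)\ne0$ for all but finitely many $\beta$, and then $f(a_\beta+\cdot)-f(a_\beta)$ is a tangent pair if $\beta\neq0$. The points where $\nabla f_1,\nabla f_2$ are independent are dense. Lemma \ref{all} therefore gives $f(a_\beta)\in\overline{\mathcal C}$.

Suppose that $0\notin\mathcal C$. By separation and continuity, some $\nu\ne0$ satisfies $\nu\cdot f(a_\beta)\ge0$ for all $\beta\notin\{-\kappa_j\}$, including $\beta=\infty$. If all $\nu_1\kappa_j+\nu_2>0$, then $a_{\nu_2/\nu_1}$ minimizes $\nu\cdot f$. This gives $\nu\cdot f\ge0$, contrary to hypothesis. Otherwise $\nu_1\kappa_j+\nu_2\le0$ for some $j$. As $\beta\to-\kappa_j$ from the two sides, $\eta_j$ tends to $+\infty$ and to $-\infty$, and
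\[
\nu\cdot f(a_\beta)=(\nu_1\kappa_j+\nu_2)\eta_j^2-2\nu_1\kappa_jb_j\eta_j+O(1).
\]
This tends to $-\infty$ on at least one side, again a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{ci}}\label{appB}
\subsection{Thin sets}
A set of small Lebesgue measure may matter to a degenerate diffusion, so we use a stronger notion of smallness. Fix a regime $i$ and put $\mathcal A\psi=\frac12\Xi^\top\nabla^2\psi\,\Xi$. A set $\cT$ is \emph{$\delta$-thin} if some $\psi\in C_c^\infty$ satisfies
\[
\|\psi\|_{C^1}\le\delta,\qquad\mathcal A\psi+\delta I\ge0\ \text{ on }\R^n,\qquad\tr(\mathcal A\psi+\delta I)\ge1\ \text{ on }\cT .
\]
Under finite unions the constants $\delta$ add. Let $\tau_R$ be the first time at which $|X|\ge R$. Applying \eqref{mp} to $\psi(x)1_{\alpha=i}$ gives
\begin{equation}\label{occ}
\E\int_0^{T\wedge\tau_R}1_{\{X_t\in\cT,\,\alpha_t=i\}}\,\lambda_{\min}(M_t)\,dt\le C_{T,R}\,\delta\,\Big(1+\E\int_0^{T\wedge\tau_R}\tr M_t\,dt\Big),
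\end{equation}
where $\lambda_{\min}$ is the least eigenvalue. Integration by parts against a cutoff likewise gives $\mathrm{Leb}(\cT\cap\B_R)\le C_R\delta$.

Fine slabs are thin. Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$, with $\Xi^\top\xi\ne0$ on its support. Let $\mathcal I\subset\R/\mathbb Z$ be closed, of measure less than $\delta\le1/4$. There is a smooth periodic $h$ with $h''\ge2$ on $\mathcal I$ and $h''\ge-3\delta$ everywhere. For $\psi=2\omega^{-2}\chi|\Xi^\top\xi|^{-2}h(\omega\xi\cdot x)$, the matrix $\mathcal A\psi$ equals $\chi h''$ times an orthogonal projection of rank one, up to $O(1/\omega)$. Hence, for large $\omega$,
\begin{equation}\label{slab}
\{\chi=1,\ \omega\xi\cdot x\in\mathcal I\}\ \text{ has an open $4\delta$-thin neighborhood.}
\end{equation}
The same constant serves for finitely many such sets if the cutoffs have disjoint supports. After a shift of phase, \eqref{slab} also shows that a compact part of a hyperplane with normal outside $\ker D^\top$ has arbitrarily thin open neighborhoods.

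Let $\Omega_i$ be the set where $\Xi(x,i)$ has rank $2p+1$. On it let $\Pi(x)$ be the orthogonal projection onto the range of $\Xi$. By Assumption \ref{a1} there is $\zeta$ with $D^\top\zeta=0$ and $D^\top C^\top\zeta\ne0$. The complement of $\Omega_i$ lies in $\{\zeta^\top Cx=0\}$, a hyperplane of the kind just considered.

\subsection{One perturbation}
By compactness there are increasing integers $N_j$ with $f[\bar V]\in\cU_{N_j}$ on $\B_j\times\mathcal M$. Put $N(x)=N_{\lceil|x|\rceil}$, a lower semicontinuous function. Call a smooth $V$ a \emph{subsolution} if $f[V](x,i)\in\cU_{N(x)}$ everywhere.

The \emph{depth} of $f$ at $x$ is the least $d$ with $f\in\cU_{N(x),d}$. We say that $f$ is \emph{$\delta$-settled} at $x$ if $f=(1-\vartheta)Z+\vartheta Z'$ with $0<\vartheta<\delta$, where $[Z,Z']$ is one of the segments defining $\cU_{N(x)}$ and $Z$ is terminal. By transversality, having depth at most $d$ and being $\delta$-settled are open conditions on $(x,f)$.

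\begin{lemma}\label{wave}
Let $V$ be a subsolution, let $\mathcal E\subset\Omega_i$ be compact, and let $O\supset\mathcal E$ be open. For each $y\in\mathcal E$, let a tolerance $\varepsilon_y>0$ be given, and suppose that
\[
f[V](y,i)=(1-\vartheta_y)Y_y+\vartheta_yY_y',\qquad0<\vartheta_y<1,
\]
where $[Y_y,Y_y']\subset\cU_{N(y)}$ and $Y'_y-Y_y$ is a wave. Then for every $\eta>0$ there are $\varphi\in C_c^\infty(O\cap\Omega_i;\R^2)$ and an open $\eta$-thin set $\cT$ with the following properties.
\begin{enumerate}
\item[(a)] Adding $\varphi$ in regime $i$ gives a subsolution $V'$. Also $\|\varphi\|_{C^1}\le\eta$ and $|\nabla^2\varphi-\Pi\nabla^2\varphi\,\Pi|\le\eta$.
\item[(b)] For each $x\in(\mathcal E\cup\operatorname{supp}\varphi)\setminus\cT$ there is $y\in\mathcal E$ such that $(x,f[V'](x,i))$ is within $\varepsilon_y$ of $(y,Y_y)$ or of $(y,Y_y')$.
\item[(c)] If all $\vartheta_y<\delta\le1/4$, the first alternative in (b) holds outside a further open $4\delta$-thin set.
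\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $Y_y'-Y_y=(s,t)\ell^2$, and choose $\xi$ in the range of $\Xi(y)$ with $\Xi(y)^\top\xi=\ell$. Take a ball around $y$ in $O\cap\Omega_i$ on which $N\ge N(y)$. Make it so small that the oscillations of $x$, $f[V]$, $\Xi^\top\xi$ and $\Pi\xi$ cause errors much smaller than $\varepsilon_y$, $\eta$, and the distance from $[Y_y,Y'_y]$ to the complement of $\cU_{N(y)}$. Finitely many of these balls cover $\mathcal E$.

Tile $\R^n$ by parallelepipeds with face normals outside $\ker D^\top$, so finely that each cell meeting $\mathcal E$ lies in one of the balls. The faces of these cells have an open $\eta/2$-thin neighborhood $\cT_0$. In each cell take a cutoff $\chi$ supported in the interior and equal to one off $\cT_0$. Take also a smooth periodic $h$ with $-\vartheta_y\le h''\le1-\vartheta_y$, such that $h''$ has one of its two extreme values outside a closed set of very small measure. On the cell set
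\[
\varphi=2(s,t)\,\omega^{-2}\chi\,h(\omega\xi\cdot x).
\]
In regime $i$ this gives
\[
f[V']=f[V]+\chi h''\,(s,t)(\Xi^\top\xi)(\Xi^\top\xi)^\top+O(1/\omega).
\]
In the other regimes $f[V]$ changes by $O(\omega^{-2})$ on a compact set. For large $\omega$ we obtain (a). Applying \eqref{slab} to the set where $h''$ is not extreme gives (b). Applying it to the set where $h''=1-\vartheta_y$, whose measure is at most $\vartheta_y$, gives (c).
\end{IEEEproof}

\subsection{The iteration}
Let $\delta_j=2^{-j-2}$ and $V^0=\bar V$. For $j\ge1$ we construct subsolutions $V^j$ and, in each regime, open sets $\cT^j\supset\B_j\setminus\Omega_i$ and $\tilde\cT^j$ such that:
\begin{enumerate}
\item[(I)] $\cT^j$ is $\delta_j$-thin, and $f[V^j]$ is $\delta_j$-settled on $\B_j\setminus\cT^j$;
\item[(II)] $\tilde\cT^j$ is $5\delta_j$-thin, and $|f[V^{j+1}]-f[V^j]|\le(1+\operatorname{diam}\cU_{N(x)})\delta_j$ on $\B_j\setminus(\cT^j\cup\tilde\cT^j)$.
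\end{enumerate}
To pass from $V^j$ to $V^{j+1}$, treat the regimes in turn by the following two steps. For $j=0$ omit Step 1.

\emph{Step 1.} For $y\in\B_j\setminus\cT^j$ take the segment $[Z,Z']$ given by (I). Move its ends slightly inward to $Y_y,Y_y'$, so that $Y_y$ is $\delta_{j+1}$-settled and $\vartheta_y<\delta_j$. Apply Lemma \ref{wave}(c) with small tolerances. This gives $\tilde\cT^j$ and the strict form of (II), and the new pair is $\delta_{j+1}$-settled on the compact set in (II). In this regime, Step 2 will be supported away from that set.

\emph{Step 2.} Start with a very thin open neighborhood $\cT$ of $\B_{j+1}\setminus\Omega_i$. Let $\mathcal E$ be the compact set of points of $\B_{j+1}\setminus\cT$ at which the pair is not $\delta_{j+1}$-settled. For $y\in\mathcal E$, take a segment that realizes the depth at $y$. Move its ends slightly inward, so that each is $\delta_{j+1}$-settled or has smaller depth. Apply Lemma \ref{wave} with tolerances that preserve these properties, and add the new thin set to $\cT$. The largest depth at the remaining unsettled points has now decreased. After at most $N_{j+1}$ rounds no such points remain, and we put $\cT^{j+1}=\cT$.

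Each stage uses finitely many perturbations, and each can be made arbitrarily small in $C^1$. The conditions already obtained in other regimes are open conditions on compact sets, so they can be preserved. We choose the constants $\eta$ of Lemma \ref{wave} so that (I) holds and their total sum is less than the $\eta$ of the theorem.

Thus $V^j\to V$ in $C^1$, with $\|V-\bar V\|_{C^1}\le\eta$. In each regime put $O_j=\bigcup_{l\ge j}(\cT^l\cup\tilde\cT^l)$. By (I) and (II), $f[V^l]$ converges uniformly on $\B_j\setminus O_j$ to a limit
\[
f^*(x,i)\in\overline{\cK_{N(x)}}\subset\cK^\lambda .
\]
On $\bigcap_jO_j$ let $f^*$ be a fixed element of $\cK_{N(0)}$. This set is Lebesgue null. By \eqref{occ} and $M_t>0$, every play spends zero time in it.

The pairs $f[V^j]$ are locally bounded uniformly in $j$, and hence so is $\Xi^\top\nabla^2V^j\,\Xi$. Together with Lemma \ref{wave}(a), this bounds $\nabla^2V^j$ locally on $\Omega_i$. So $V$ is locally $C^{1,1}$ there, and weak convergence of the Hessians gives $f[V]=f^*$ almost everywhere.

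Finally, apply \eqref{mp} to $V^j_k$, stop at $\tau_R$, and use dominated convergence. Along every play,
\begin{equation}\label{ito}
V_k(x,i)=\E\Big[e^{-\rho_k\tau}V_k(X_\tau,\alpha_\tau)+\int_0^\tau e^{-\rho_kt}\tr\big(M_t(r_k-f_k^*)\big)\,dt\Big],\qquad\tau=T\wedge\tau_R .
\end{equation}
Both \eqref{occ} and \eqref{ito} use only the martingale problem \eqref{mp} up to $\tau_R$, with $M_t>0$ integrable up to that time.

\subsection{Verification}
We first construct a play that follows the policies. Let $M^*(x,i)$ be their moment matrix. It is locally bounded, locally uniformly positive definite, and continuous on each of the increasing compact sets $\B_j\setminus O_j$. These sets are nonempty for large $j$. Extend $M^*$ from $\B_j\setminus O_j$ by Whitney's formula, which takes convex combinations of values at nearly closest points. The extensions $M^j$ are bounded and continuous, and they satisfy local upper and lower bounds independent of $j$.

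With $M^j$ in \eqref{mp}, the coefficients are continuous and of linear growth, so a solution exists. On compactly supported test functions the generators are bounded uniformly in $j$. The laws are therefore tight in the one-point compactification of $\R^n$ \cite[Chapters 3--5]{EK}. Take a limit point.

For $l\ge j\ge R$, the fields $M^l$, $M^j$ and $M^*$ agree on $\B_R\setminus O_j$. By \eqref{occ}, the expected time spent in $O_j$ before $T\wedge\tau_R$ is $O(2^{-j})$, uniformly in $l$. The same bound holds for the limit, because $O_j$ is open. In the martingale identities, replace $M^l$ by the continuous field $M^j$, let $l\to\infty$, and then let $j\to\infty$. Here $R$ is chosen outside the countable set of radii for which $\tau_R$ is not almost surely continuous. The limit thus solves \eqref{mp} with $M^*$ up to its explosion time.

For this solution, $H^\lambda(f^*)=0$ gives $\tr(M^*(r_k-f_k^*))=\tilde r_k$. Combine \eqref{ito} with \eqref{coer} and the quadratic lower bound on $V_k$. We get $\mathbb P(\tau_R\le T)=O(R^{-2})$, and a bound on $\E\int_0^{T\wedge\tau_R}\tr M^*dt$ that is independent of $R$. So there is no explosion, and the solution is a play.

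Now consider any play in which only player $k$ may deviate, as in Definition \ref{eq}(ii) or (iii). That player's stage cost is at least $H_k^\lambda(f^*)=0$, so
\[
\tr\big(M_t(r_k-f_k^*)\big)\le\tilde r_k .
\]
Every play satisfies $\E\sup_{t\le T}|X_t|^2<\infty$, so we may let $R\to\infty$ in \eqref{ito}. If $J_k<\infty$, then \eqref{coer} gives $\liminf_{T\to\infty}e^{-\rho_kT}\E|X_T|^2=0$. Hence $V_k\le J_k$, which is also true when $J_k=\infty$. If neither player deviates, the displayed inequality is an equality. Since $V_k$ is bounded below, \eqref{ito} then gives $J_k\le V_k$ as well. This proves (i)--(iii). \hfill$\blacksquare$

\section{Proof of Corollary \ref{folk}}\label{appC}
Let $\rho=\rho_1=\rho_2$. For the given play, define
\[
\Gamma(i)=\E\int_0^\infty e^{-\rho t}1_{\alpha_t=i}\,(X_t,a_t)(X_t,a_t)^\top dt,
\]
where $a_t$ is averaged over its distribution. These matrices are finite because $r_1+r_2$ is positive definite in $(x,a)$, and they determine both costs. The hypothesis on the initial law gives $\Gamma_{xx}(i)>0$. Put
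\[
K=\Gamma_{ax}\Gamma_{xx}^{-1},\qquad\tilde S=\Gamma_{aa}-K\Gamma_{xx}K^\top\ge0 .
\]
Let $\cL_K$ be the generator of the feedback $K$, acting on quadratic forms. It\^o's formula gives
\[
\big((\rho-\cL_K^*)\Gamma_{xx}\big)(i)=\E[X_0X_0^\top1_{\alpha_0=i}]+D(i)\tilde S(i)D(i)^\top>0 .
\]
A positive definite solution of this strict Lyapunov inequality implies that $K$ is stabilizing \cite{DMS}. Set $S(i)=\tilde S(i)/\int_0^\infty e^{-\rho t}\mathbb P(\alpha_t=i)\,dt$. The state moments of the benchmark $(K,S)$ solve the same equation. By uniqueness, the benchmark has the same matrices $\Gamma(i)$, and hence the costs $(j_1,j_2)$. Apply Theorem \ref{main} with $\omega=1$, integrate over the initial law, and let $\varepsilon\to0$. \hfill$\blacksquare$

\end{document}
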